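# The Subpacketization Threshold of Cache-Enabled Broadcast Packet Erasure Channels with Uncoded Placement and Arbitrary Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N\ge K$ files serves $K$ users over a broadcast packet erasure channel with i.i.d. erasures and state feedback. Each user caches, uncoded, a fixed fraction $p\in(0,1)$ of the library. The known optimal schemes cut every file into exponentially many subfiles. We prove that no delivery scheme, linear or not, can approach the optimum closely without doing so. Let $h$ be the binary entropy function and fix $\eta>0$. Suppose each file has at most $B$ subfiles, where $B$ is sufficiently large but at most the file size and at most $2^{(h(p)-\eta)K}$. Then the normalized delivery time exceeds the asymptotic optimum by at least $c/(\log B)^\gamma$. The exponent $\gamma$ is explicit. Without erasures it equals $1$, which cannot be improved in general. The threshold $2^{h(p)K}$ is sharp in the exponent for every erasure probability $\delta<1$. The same converse holds for decentralized placement, where the threshold on the file size is sharp when $\delta(1-p)\le p$ and packets have at least $\log K$ bits. On the perfect link with $K\ge3$ and integer $Kp$, the Maddah-Ali–Niesen placement is the only uncoded placement that is exactly optimal with zero error.

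## I. Introduction

Much of the load on wireless networks comes from repeated requests for a small set of videos, and storage at the terminals is cheap. Coded caching turns this storage into bandwidth [3]. Caches are filled before the requests are known, and the server later sends combinations that are useful to many users at once. The gain survives when users fill their caches independently [4]. Ghorbel, Kobayashi and Yang [1], [2] showed that it also survives packet erasures. Building on the feedback codes of [5], [6], they found the optimal delivery time over the symmetric broadcast packet erasure channel (BPEC).

These results let the file size grow with the number of users $K$ held fixed, and their schemes use exponentially many subfiles. This is a major obstacle to using coded caching, and finite file size is left as an open direction in [2]. The objective of this work is to decide whether the obstacle belongs to the known delivery algorithms or to the problem itself. For uncoded placement, we make three contributions:

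1. We give a finite-length converse for every delivery scheme and every error probability below one. Below about $2^{h(p)K}$ subfiles, the gap to the asymptotic optimum decays at most polylogarithmically in the number of subfiles.
2. We give a finite-length analysis of the feedback scheme, which shows that this threshold is sharp.
3. We prove that the exactly optimal placement on the perfect link is unique.

The earlier exponential lower bounds known to us restrict the delivery. Shanmugam et al. [9] proved that random placement with *clique cover* delivery needs a file size exponential in the coding gain. They raised the possibility that delivery inspired by interference alignment does better. Yan et al. [10] proved that a regular *placement delivery array* with the coding gain of [3] needs $\binom K{Kp}$ subfiles. Shangguan et al. [11] excluded constant-rate arrays whose size is linear in $K$. For one packet per file and random side information, the minrank bound of [13] covers scalar linear codes. In the other direction, the file size can be subexponential if the delivery time may lose a constant factor [11], and linear if it may lose a small power of $K$ [12]. An exponential bound for all placements must therefore concern near-optimal delivery.

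Our proof treats the slack in the acyclic index coding bound [17], [7], [8] as a submodular function of a set of packets. We control this function by adapting Razborov's random-function argument for submodular complexity measures [14].

Section II gives the model and the results. Sections III and IV prove the converse and the achievability. Section V gives examples and Section VI concludes. Logarithms are to base 2, $[K]=\{1,\dots,K\}$, and $X^n=(X_1,\dots,X_n)$.

## II. System Model and Main Results

### A. System model and definitions

The library $W$ has $N\ge K$ files of $F$ packets each. The packets are independent and uniform on $\mathbb F_{2^L}$. For a set $A$ of packet positions, $W_A$ denotes their contents.

In slot $i$ the server sends $X_i\in\mathbb F_{2^L}$. Each user misses it with probability $\delta\in[0,1)$, independently across users and slots. The state $S_i\subseteq[K]$ is the set of users who receive it, and $Y_{k,i}$ is the output of user $k$.

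User $k$ has cache $Z_k$ and requests file $d_k$. A code of length $n$ consists of arbitrary encoders $X_i=f_i(W,S^{i-1})$ and arbitrary decoders acting on $(Y_k^n,Z_k,S^n)$. The code may depend on the placement $\mathcal P$ and on the demand vector $d$.

Fix $\epsilon\in(0,1)$. Let $n^*(\mathcal P,d)$ be the least length for which all users decode with joint probability at least $1-\epsilon$. The *delivery time* of a possibly random placement is
$$T=\frac1F\max_d\ \mathbb E\, n^*(\mathcal P,d).$$

### B. Cache placement

An *uncoded placement* assigns to each packet $\omega$ the set $P_\omega\subseteq[K]$ of users who store it. It is independent of the files, demands and channel, and each user stores at most $MF$ packets. Put $p=M/N$ and $q=1-p$.

The packets of a file with the same set $P_\omega$ form a *subfile*. The *subpacketization* is the largest number of nonempty subfiles in a file. Subfiles may have unequal sizes, and different files may be split differently.

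Two placements serve as references.

- In *decentralized* placement [4], each user independently stores a uniform subset of $pF$ packets of each file. Here $pF$ is an integer.
- In *centralized* placement [3], $t=Kp$ is an integer and each file is divided equally among the $t$-subsets of users. A remainder of fewer than $\binom Kt$ packets is left uncached.

Their delivery times as $F\to\infty$ are [1], [2]
$$T_{\rm dec}=\sum_{k=1}^K\frac{q^k}{1-\delta^k},\qquad T_{\rm cen}=\sum_{k=1}^K\frac{\binom{K-t}{k}\big/\binom Kk}{1-\delta^k}.\tag{1}$$
We assume that $Kp$ is an integer whenever $T_{\rm cen}$ appears. For $\delta=0$ it equals $(K-t)/(t+1)$, the optimum over all uncoded placements [7], [8]. Lemma 1 and (6) below give the same asymptotic optimality for every $\delta$.

### C. Main results

Define
$$\gamma=1+\frac{\log q}{\log\delta}\quad(\gamma=1\text{ if }\delta=0),\qquad h^*=\max_{r=0,1,2,\dots}h(q\delta^r),$$
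with $0^0=1$. We have $h(p)\le h^*\le1$, and $h^*=h(p)$ whenever $\delta q\le p$.

**Theorem 1.** *Fix $p\in(0,1)$, $\delta\in[0,1)$, $\epsilon\in(0,1)$ and $\eta\in(0,h(p))$. There are $c>0$ and $B_0$, depending only on these parameters, such that the following holds for all $N\ge K$, all $L\ge1$, and all $F,B$ with*
$$B_0\le B\le\min\{F,\ 2^{(h(p)-\eta)K}\}.$$

*(a) Every uncoded placement with subpacketization at most $B$ satisfies*
$$T\ge T_{\rm cen}+\frac{c}{(\log B)^\gamma}.$$

*(b) If $B=F$, decentralized placement satisfies*
$$T\ge T_{\rm dec}+\frac{c}{(\log F)^\gamma}.$$

**Theorem 2.** *Fix $p,\delta,\epsilon$ as above and $\eta>0$. There are $c'>0$ and $F_0$ such that, if $L\ge\log K$ and $F\ge\max\{F_0,2^{(h^*+\eta)K}\}$, then decentralized placement has $T\le T_{\rm dec}+F^{-c'}$ and centralized placement has $T\le T_{\rm cen}+F^{-c'}$.*

**Corollary 1.** *Let $K,F\to\infty$ with $p,\delta,\epsilon$ fixed and $L\ge\log K$.*

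*(a) Uncoded placements with $T\le T_{\rm cen}+o(K^{-\gamma})$ have subpacketization at least $2^{(h(p)-o(1))K}$. For large enough $F$, this accuracy is attained with at most $2^{h(p)K}+1$ subfiles.*

*(b) Suppose $\delta q\le p$ and $(\log F)/K\to\rho$. Under decentralized placement, $T-T_{\rm dec}$ is $\Omega(K^{-\gamma})$ if $\rho<h(p)$, and at most $2^{-\Omega(K)}$ if $\rho>h(p)$.*

The lower bounds follow from Theorem 1, with $B$ raised to $B_0$ if necessary, because $\log B\le K$. The upper bounds follow from Theorem 2 and $\binom Kt\le2^{h(p)K}$.

The same method gives an exact statement on the perfect link.

**Theorem 3.** *Let $\delta=0$ and $N\ge K\ge3$, and let $t=Kp\in\{1,\dots,K-1\}$. Suppose a deterministic uncoded placement admits, for every demand, a zero-error code of length at most $F(K-t)/(t+1)$. Then every file consists of exactly $\binom Kt$ equal subfiles, one for each $t$-subset of users.*

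Two remarks help to read these results. First, the packet length is arbitrary in Theorems 1 and 3. The server may split packets and code over the pieces in any way.

Second, Theorem 1(a) has the right order for $\delta=0$. When $1/p$ is an integer, the scheme of [10] has $B=p^{1-Kp}$ and delivery time
$$\frac qp=T_{\rm cen}+\frac{q}{p(1+Kp)}.$$
Its exponent $p\log(1/p)$ is below $h(p)$, and its gap is $\Theta(1/\log B)$. Hence, for $\delta=0$, the accuracy $o(1/K)$ in Corollary 1(a) cannot in general be relaxed to $O(1/K)$.

## III. Limits of the Delivery Phase

### A. Three lemmas

Fix a placement, distinct demands, and a code of length $n$ with error probability at most $\epsilon$. Here $\epsilon=0$ is allowed. Following the change-of-measure method (see [18]), we condition $(W,S^n)$ on the event that all users decode correctly. Entropies in this subsection refer to the conditioned law and are measured in packets.

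For a set $A$ of library packets, let
$$g(A)=|A|-H(W_A\mid W_{A^c},X^n,S^n).$$
Then $g(\emptyset)=0$, and for $\omega\notin A$,
$$g(A\cup\{\omega\})-g(A)=1-H(W_\omega\mid W_{(A\cup\{\omega\})^c},X^n,S^n).$$
This increment is nonnegative and nonincreasing in $A$. So $g$ is monotone and submodular. Correct decoding gives one more property:

**(D)** If user $k$ requests $\omega\notin A$ and caches no packet of $A\cup\{\omega\}$, then $g(A\cup\{\omega\})=g(A)+1$.

The first lemma is the genie-aided bound of [1] at finite length, with its last term retained. Put $\kappa=\log\frac1{1-\epsilon}$ and $\zeta_n=\kappa+3\kappa^{1/4}n^{3/4}$.

**Lemma 1.** *Take $l\ge0$ users in any order. Let $I$ be the set of packets that none of them caches or requests. Let $F_k$ count the packets requested by the $k$-th user and cached by none of the first $k$. Then*
$$g(I)\le n-\sum_{k=1}^l\frac{F_k}{1-\delta^k}+\frac{3(l+1)\zeta_n}{1-\delta}.$$

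*Proof.* Appendix A. ∎

Now fix a set $\mathcal B$ of $b$ users, called *testers*. Let $\Omega$ be a set of packets such that each $\omega\in\Omega$ is requested by a tester $o(\omega)\notin P_\omega$. Put $J_\omega=(P_\omega\cap\mathcal B)\cup\{o(\omega)\}$. For $A\subseteq\Omega$ and $k\in\mathcal B$, define
$$\mu(A)=\sum_{\omega\in A}\frac1{|J_\omega|},\qquad D(A)=g(A)-\mu(A),$$
$$\varphi_k(A)=\sum_{\omega\in A}\left(\mathbf 1\{o(\omega)=k\}-\frac{\mathbf 1\{k\in J_\omega\}}{|J_\omega|}\right).$$

**Lemma 2.** *The function $D$ is nonnegative and submodular. Moreover, $\varphi_k\le D$ for every tester $k$, and $\sum_{k\in\mathcal B}\varphi_k=0$.*

*Proof.* Since $\mu$ is additive, $D$ is submodular.

Order the testers uniformly at random. Let $A'$ contain those $\omega\in A$ for which $o(\omega)$ comes first in $J_\omega$. Then
$$\mu(A)=\mathbb E|A'|.\tag{2}$$
Insert the packets of $A'$ one at a time, starting with those of the last tester and moving backwards. Property (D) applies at every step, so $g(A)\ge g(A')=|A'|$. Thus $D\ge0$.

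Next let $A^{(k)}=\{\omega\in A:k\notin J_\omega\}$. By (D) and monotonicity,
$$g(A)\ge g(A^{(k)})+|\{\omega\in A:o(\omega)=k\}|.$$
Subtracting $\mu(A)$ gives
$$D(A)\ge D(A^{(k)})+\varphi_k(A)\ge\varphi_k(A).\tag{3}$$
Finally, every packet contributes $1-1=0$ to $\sum_k\varphi_k$. ∎

Sets $A_1,\dots,A_m\subseteq\Omega$ divide $\Omega$ into *atoms*, the nonempty classes of packets that belong to exactly the same sets. There can be $2^m$ atoms, but the next lemma controls all of them at a cost linear in $m$. Its induction is modeled on [14]. The function $\sigma$ replaces the complements used there, in the spirit of slice functions [16].

**Lemma 3.** *If each $U_k$, $k\in\mathcal B$, is a union of atoms, then*
$$\frac1b\sum_{k\in\mathcal B}\varphi_k(U_k)\le2D(\Omega)+4\sum_{l=1}^mD(A_l).\tag{4}$$

*Proof.* For $f:\Omega\to\mathbb Z_{\ge0}$, let $\hat D(f)=\sum_{a\ge1}D(\{f\ge a\})$ be the Lovász extension [15]. Write $\wedge$ and $\vee$ for the pointwise minimum and maximum. Then:

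1. $\hat D(f\wedge f')+\hat D(f\vee f')\le\hat D(f)+\hat D(f')$.
2. $\hat D(f+1)=\hat D(f)+D(\Omega)$.
3. $\hat D(f+\mathbf 1_A)\le\hat D(f)+D(A)$.

The first two are immediate from the level sets. For the third, put $G_a=\{f\ge a\}$ and sum the following inequality over $a\ge1$:
$$D\big(G_a\cup(G_{a-1}\cap A)\big)\le D(G_a)+D(G_{a-1}\cap A)-D(G_a\cap A).$$

Let $\sigma=\sum_l\mathbf 1_{A_l}$. Let $\xi$ be a *uniform union*, which includes each atom independently with probability $1/2$. We claim that
$$\mathbb E\,\hat D(\sigma+\mathbf 1_\xi)\le\tfrac12D(\Omega)+\sum_{l=1}^mD(A_l).\tag{5}$$

For $m=0$ this is an equality. For $m\ge1$, put $A=A_m$ and $\sigma'=\sigma-\mathbf 1_A$. Take independent uniform unions $\xi_0,\xi_1$ for $A_1,\dots,A_{m-1}$, and set
$$u=\sigma'+\mathbf 1_{\xi_0}+2\cdot\mathbf 1_A,\qquad v=\sigma'+\mathbf 1_{\xi_1}+1.$$
We have $u\ge v$ on $A$ and $u\le v$ elsewhere. Hence
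$$u\wedge v=\sigma+\mathbf 1_\xi,\qquad u\vee v=\sigma+\mathbf 1_{\xi'}+1,$$
where $\xi=(\xi_1\cap A)\cup(\xi_0\setminus A)$ and $\xi'=(\xi_0\cap A)\cup(\xi_1\setminus A)$. Both are uniform unions for $A_1,\dots,A_m$. Properties 1–3 give
$$\hat D(\sigma+\mathbf 1_\xi)+\hat D(\sigma+\mathbf 1_{\xi'})\le\hat D(\sigma'+\mathbf 1_{\xi_0})+\hat D(\sigma'+\mathbf 1_{\xi_1})+2D(A).$$
Taking expectations proves (5) by induction.

Now fix $k$. Let $\xi''$ agree with $\xi$ on $U_k$ and with the complement of $\xi$ elsewhere. It is a uniform union, and $\xi\cap\xi''=\xi\cap U_k$. Property 1 and $D\ge0$ give
$$\hat D(\sigma+\mathbf 1_{\xi\cap U_k})\le\hat D(\sigma+\mathbf 1_\xi)+\hat D(\sigma+\mathbf 1_{\xi''}).$$
Since $\varphi_k$ is additive and $\varphi_k\le D$, the left side is at least $\sum_l\varphi_k(A_l)+\varphi_k(\xi\cap U_k)$. Taking expectations and using (5),
$$\sum_l\varphi_k(A_l)+\tfrac12\varphi_k(U_k)\le D(\Omega)+2\sum_lD(A_l).$$
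Average over $k$ and use $\sum_k\varphi_k=0$. ∎

### B. Proof of Theorem 1

We show that near-optimal delivery makes the right side of (4) small, while a small number of subfiles makes the left side large.

Write $T_\infty=\sum_k\alpha_k/(1-\delta^k)$ for $T_{\rm cen}$ in case (a) and for $T_{\rm dec}$ in case (b), with $\alpha_k$ as in (1). In both cases $\alpha_k\le q^k$ for all $k$, and $\alpha_k\ge(q-k/K)^k$ for $k\le qK$. All asymptotic notation below is for $B\to\infty$, uniformly in $K,N,F,L$ and the placement.

Set
$$c_0=\frac{pq(1-\delta)\eta}{40},\qquad m=\left\lceil\frac{\log B}{h(p)-\eta/2}\right\rceil,\qquad b=\left\lceil\sqrt{\log B}\right\rceil.$$
Let $j\ge0$ be the least integer with $\delta^{j+1}\le c_0/m$, and put $\Delta=c_0q^j/m$.

If $\delta=0$, then $j=0$. Otherwise $\delta^j>c_0/m$ and $q^j=(\delta^j)^{\gamma-1}$. In both cases
$$\Delta\ge(c_0/m)^\gamma.$$
Also $j=O(\log\log B)$. Since $K\ge\log B/(h(p)-\eta)$, we have $j+m+b\le K$ for large $B$.

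It suffices to derive a contradiction from $T\le T_\infty+\Delta$.

**Step 1: random users and demands.** Choose the $K$ files with the smallest expected values of $\sum_\omega|P_\omega|$. By the memory constraint, a uniform packet of these files has $\mathbb E|P_\omega|\le Kp$. Let $a_k$ be the probability that such a packet is cached by none of $k$ distinct random users, with $a_0=\alpha_0=1$. Then
$$a_k=\mathbb E\,\frac{\binom{K-|P_\omega|}{k}}{\binom Kk}\ge\alpha_k.\tag{6}$$
In case (a) this is Jensen's inequality, because $s\mapsto\binom{K-s}k$ is convex and nonincreasing on $\{0,\dots,K\}$. In case (b) it is an equality.

Let $d$ be a uniform bijection from the users to these files. For each $(\mathcal P,d)$, use a code of length $n=n^*(\mathcal P,d)$. Then $\mathbb En\le F(T_\infty+\Delta)=O(F)$, so $\mathbb E\zeta_n=O(F^{3/4})$.

Independently, order the users uniformly at random. Let $\mathcal C$ be the first $j$ users. Call the next $m$ users $u_1,\dots,u_m$ *probes*, and let the next $b$ be the testers $\mathcal B$. The group $\mathcal C$ jointly hears almost every slot, which will remove most of the effect of the erasures.

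Apply Lemma 1 to the users in any $l\le j+b$ fixed positions. We have $\mathbb EF_k=Fa_k$. Since $F\ge B$, the expected error term is $o(F\Delta)$. Using (6),
$$\frac{\mathbb E\,g(I)}F\le(1+o(1))\Delta+\sum_{k>l}\frac{\alpha_k}{1-\delta^k}-\sum_{k\le l}(a_k-\alpha_k).\tag{7}$$
Take $l=j+b$ and use $g\ge0$. This gives $\sum_{k\le j+b}(a_k-\alpha_k)=o(q^j)$. Since $(j+2)^2=o(K)$, it follows that
$$a_k=(1+o(1))q^k\qquad\text{for }k=j,\ j+1,\ j+2.\tag{8}$$

**Step 2: the right side of (4).** Let $\Omega_0$ be the set of packets in the testers' files that no user of $\mathcal C$ caches. Put
$$\Omega=\{\omega\in\Omega_0:o(\omega)\notin P_\omega\},\qquad A_l=\{\omega\in\Omega:u_l\notin P_\omega\}.$$

Let $A$ be $\Omega$ or one of the sets $A_1,\dots,A_m$. Then $A$ lies in the set $I$ of Lemma 1 for $l$ users. These users are $\mathcal C$ in the first case ($l=j$), and $\mathcal C$ followed by one probe in the second ($l=j+1$).

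In (2), the $s$-th tester contributes the packets of its file that are cached neither by these $l$ users nor by the first $s$ testers. Hence $\mathbb E\mu(A)=F\sum_{k=l+1}^{l+b}a_k$. By (6) and (7),
$$\frac{\mathbb ED(A)}F\le(1+o(1))\Delta+\sum_{k>l}\frac{\alpha_k\delta^k}{1-\delta^k}+\sum_{k>l+b}\alpha_k.$$
The first sum is at most $q^j\delta^{j+1}/(p(1-\delta))\le\Delta/(p(1-\delta))$. The second is at most $q^{j+b}/p=o(\Delta)$. Therefore
$$\mathbb E\Big[2D(\Omega)+4\sum_lD(A_l)\Big]\le\frac{(4m+2)(2+o(1))F\Delta}{p(1-\delta)}=\Big(\frac{q\eta}5+o(1)\Big)Fq^j.\tag{9}$$

**Step 3: the probes' caches predict a tester's cache.** Divide $\Omega_0$ into classes according to $P_\omega\cap\{u_1,\dots,u_m\}$. Define:

- $x_k(\omega)=\mathbf 1\{k\in P_\omega\}$;
- $y_k(\omega)$, the mean of $x_k$ over the class of $\omega$;
- $s(\omega)=|P_\omega\cap\mathcal B|$.

The unordered set of the testers' files is uniform and independent of the placement and the user order. In particular, $\mathbb E|\Omega_0|=bFa_j$. Thus
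$$\langle f\rangle=\frac1{bFa_j}\,\mathbb E\Big[\frac1b\sum_{k\in\mathcal B}\sum_{\omega\in\Omega_0}f_k(\omega)\Big]$$
is a probability average. It satisfies
$$\langle1-x\rangle=\frac{a_{j+1}}{a_j},\qquad\langle(b-s)(b-s-1)\rangle=b(b-1)\frac{a_{j+2}}{a_j}.$$
By (8),
$$\langle y\rangle=\langle x\rangle=\langle s/b\rangle=p+o(1),\qquad\langle(s/b-p)^2\rangle=o(1).\tag{10}$$

Condition on the placement, on $\mathcal C$, and on the set of the testers' files. This fixes $\Omega_0$. For a random tester $k$, the tuple $(u_1,\dots,u_m,k)$ is still a uniform tuple of distinct users outside $\mathcal C$.

For a uniform $\omega\in\Omega_0$, the bits $x_{u_1}(\omega),\dots,x_{u_m}(\omega),x_k(\omega)$ have joint entropy at most $\log(bB)$ bits, because $P_\omega$ takes at most $bB$ values. Expand this entropy by the chain rule. The tuple is exchangeable and conditioning reduces entropy, so the last term has the smallest expectation. That term is the mean of $h(y_k)$ over $\Omega_0$. Weighting by $|\Omega_0|$ and averaging gives
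$$\langle h(y)\rangle\le\frac{\log(bB)}{m+1}\le h(p)-\frac\eta2+o(1).$$
Concavity of $h$ implies $h(y)\ge h(p)-|y-p|/(pq)$. Hence $\langle|y-p|\rangle\ge pq\eta/2-o(1)$. Together with (10), this yields
$$\langle(p-y)^+\rangle\ge\frac{pq\eta}4-o(1).\tag{11}$$

**Step 4: the left side of (4).** Let $U_k=\{\omega\in\Omega:y_k(\omega)<p\}$. This is a union of atoms of $A_1,\dots,A_m$.

The objects $\Omega_0,x,y,s$ do not depend on how the testers' files are assigned among the testers. Average over that assignment, so that $o(\omega)$ is uniform on $\mathcal B$. Consider $\omega\in\Omega_0$ with $y_k(\omega)<p$. Its mean contribution to $\varphi_k(U_k)$ is
$$\frac1b\Big(1-\frac1{s+1}\Big)\ \text{ if }x_k=0,\qquad-\frac{b-s}{b(s+1)}\ \text{ if }x_k=1.$$
Both expressions equal $\psi_k/b$, where $\psi_k=(s-bx_k)/(s+1)$. So
$$\mathbb E\Big[\frac1b\sum_k\varphi_k(U_k)\Big]=Fa_j\,\langle\psi\,\mathbf 1\{y<p\}\rangle.$$

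With $z=s/b$, separating the testers by the value of $x_k$ gives
$$\frac1b\sum_k\Big|\psi_k-1+\frac{x_k}p\Big|=\frac{1-z}{s+1}+\Big|\frac{(1-z)s}{s+1}-\frac{zq}p\Big|\le\Big|1-\frac zp\Big|+\frac2{s+1}.$$
By (10) and $b\to\infty$, the right side has average $o(1)$. Since $y_k$ is the class mean of $x_k$,
$$\langle\psi\,\mathbf 1\{y<p\}\rangle=\langle(1-x/p)\mathbf 1\{y<p\}\rangle+o(1)=\frac{\langle(p-y)^+\rangle}p+o(1).$$
Now (8) and (11) give
$$\mathbb E\Big[\frac1b\sum_k\varphi_k(U_k)\Big]\ge\Big(\frac{q\eta}4-o(1)\Big)Fq^j.\tag{12}$$

For large $B$, (9) and (12) contradict Lemma 3. Thus $T>T_\infty+(c_0/m)^\gamma$. Since $m=O(\log B)$, the theorem follows. ∎

## IV. Achievability

### A. Packet evolution in rounds

We use the coding step of Wang [5] (see also [6], [1]), scheduled in rounds so that its length is easy to analyze.

Each packet requested by user $k$ carries a *label*, initially $P_\omega$, and a *token*, initially the packet itself. It is *pending* while its label does not contain $k$. Let $E_k$ be the span of the following linear forms in the library: user $k$'s cached packets, its received packets, and the tokens of its pending packets. We maintain this invariant:

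> $E_k$ contains the file $d_k$ and the token of every pending packet whose label contains $k$.

A transmission for a set $J$ of users takes one pending packet with label $J\setminus\{k\}$ from each user $k$ in a nonempty set $J'\subseteq J$. Call their tokens $v_k$. For $k,k'\in J'$, the invariant lets us write $v_{k'}$ as $\lambda_{kk'}v_k$ plus a combination of the other generators of $E_k$, with $\lambda_{kk}=1$.

Choose coefficients $c_{k'}$ such that $\sum_{k'}c_{k'}\lambda_{kk'}\ne0$ for every $k\in J'$. They exist because at most $K\le2^L$ linear hyperplanes cannot cover a vector space over $\mathbb F_{2^L}$.

Send $X=\sum_{k'}c_{k'}v_{k'}$. Replace each chosen token by $X$, and add the set $S$ of receivers to its label. By the choice of coefficients, no space $E_k$ shrinks. Also $X\in E_k$ for every $k\in J\cup S$. The invariant is therefore preserved. When nothing is pending, every user can decode.

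In round $r=0,1,\dots$, each pending packet takes part in exactly one transmission. Let $N_{k,J,r}$ count the packets of user $k\in J$ with label $J\setminus\{k\}$ at the start of that round. The set $J$ then needs $\max_{k\in J}N_{k,J,r}$ slots.

### B. Proof of Theorem 2

In the centralized case, first set aside the uncached remainder. Let $F'\le F$ be the number of packets per file that remain.

Within a round, different packets of one user occupy different slots. After $r$ rounds, each label is therefore the union of $P_\omega$ with $r$ reception sets, and these sets are independent across that user's packets. We continue the labels of packets that are no longer pending with fictitious independent reception sets.

Let $\nu_r$ be the law of the label of a uniform packet after $r$ rounds, and put $q_r=q\delta^r$. This law is invariant under permutations of the users, and
$$\nu_r(P)\le(K+1)(1-q_r)^{|P|}q_r^{K-|P|}.\tag{13}$$
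For decentralized placement, equality holds without the factor $K+1$. For centralized placement, (13) holds at $r=0$ because $\binom Ktp^tq^{K-t}\ge1/(K+1)$. Adding independent reception sets preserves it.

The mean $\mathbb EN_{k,J,r}=F'\nu_r(J\setminus\{k\})$ is the same for all $k\in J$. Grouping the sets $J$ by their least element,
$$\sum_r\sum_{J\ne\emptyset}\nu_r(J\setminus\{\min J\})=\sum_r\sum_{k=1}^K\alpha_k\delta^{rk}=T_\infty.$$
So the total length is at most $FT_\infty+V$, where $V=\sum_{k,J,r}|N_{k,J,r}-\mathbb EN_{k,J,r}|$.

Each count is a sum of indicators with nonpositive pairwise covariances. In the centralized case the indicators are independent. In the decentralized case users are independent, and each samples its cache without replacement.

A count with mean $\lambda$ thus has variance at most $\lambda$. Its mean absolute deviation is at most $\min\{2\lambda,\sqrt\lambda\}\le2\lambda^{1-\theta}$ for any $\theta\in(0,1/2]$. By (13),
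$$\mathbb EV\le2K(K+1)F^{1-\theta}\sum_rq_r^{1-\theta}\big(q_r^{1-\theta}+(1-q_r)^{1-\theta}\big)^K.$$

The quantity in parentheses is largest for the $q_r$ closest to $1/2$. For that $q_r$, its logarithm divided by $\theta$ tends to $h^*$ as $\theta\to0$. Fix $\theta$ so that this ratio is at most $h^*+\eta/2$. Then
$$\frac{\mathbb EV}F\le\frac{2K(K+1)}{1-\sqrt\delta}\left(\frac{2^{(h^*+\eta/2)K}}F\right)^\theta.$$

Send each packet of the centralized remainder uncoded until its user receives it, and add these slots to $V$. Their expected number is at most $K2^{h(p)K}/(1-\delta)$. Since $K\le\log F/(h^*+\eta)$, we obtain $\mathbb EV\le F^{1-2c'}$ for some $c'\in(0,1/2)$ and all large $F$.

Stop after $\lceil FT_\infty+\mathbb E[V\mid\mathcal P]/\epsilon\rceil$ slots. By Markov's inequality, the error probability given $\mathcal P$ is at most $\epsilon$. Averaging the length over $\mathcal P$ gives $T\le T_\infty+F^{-c'}$ for large $F$. The argument applies to every demand vector, including those with repeated requests. ∎

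## V. Numerical Examples

The table lists the exponents for several parameter values. The gap is at least of order $(\log F)^{-\gamma}$ when $(\log F)/K$ stays below $h(p)$ by a fixed margin. It is polynomially small in $F$ when $(\log F)/K$ stays above $h^*$ by a fixed margin.

| $p$ | $\delta$ | $\gamma$ | $h(p)$ | $h^*$ |
|---|---|---|---|---|
| 0.25 | 0 | 1 | 0.811 | 0.811 |
| 0.25 | 0.2 | 1.18 | 0.811 | 0.811 |
| 0.25 | 0.6 | 1.56 | 0.811 | 0.993 |
| 0.5 | 0 | 1 | 1 | 1 |
| 0.5 | 0.2 | 1.43 | 1 | 1 |
| 0.5 | 0.6 | 2.36 | 1 | 1 |

Consider $p=1/2$ and $\delta=0$. The scheme of [10] has gap $2/(K+2)$ with $2^{K/2-1}$ subfiles. By Theorem 1, for large $K$, raising the number of subfiles to $2^{0.99K}$ and allowing every possible delivery code reduces this gap by at most a constant factor. With $\binom K{K/2}$ subfiles, the scheme of [3] closes it. We have not optimized $c$ or $B_0$, so this comparison is asymptotic.

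## VI. Conclusions

For uncoded placement with a fixed memory fraction, coming within $o(K^{-\gamma})$ of the optimal delivery time requires $2^{(h(p)-o(1))K}$ subfiles, and this exponent is attained. Nonlinear coding, long packets and state feedback do not lower it. Under decentralized placement, the same exponent governs the file size when $\delta(1-p)\le p$.

Three cases remain unresolved here. When $\delta(1-p)>p$, we only locate the decentralized file-size exponent in $[h(p),h^*]$. For $\delta>0$, we do not know whether $\gamma$ is the best exponent. Finally, the converse does not cover coded placement or delivery within a large constant factor of the optimum.

## Appendix: Elements of Proofs

### A. Proof of Lemma 1

Let $Q$ be the conditioned law of $(W,S^n)$. Its divergence from the original product law is at most $\kappa$ bits. The chain rule for divergence, with $L\ge1$, gives three facts.

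1. $H(W\mid S^n)\ge NF-\kappa$. Hence $H(W_A\mid W_{A^c},S^n)\ge|A|-\kappa$ for every $A$.
2. $I(W;S^n)\le\kappa$.
3. $\sum_i\kappa_i\le\kappa$, where $\kappa_i$ is the mean divergence, in bits, of $Q_{S_i\mid W,S^{i-1}}$ from the channel's state law.

Let $R$ be a function of $W$, and let $Y_i$ collect the outputs of $k$ given users in slot $i$. Put $G_i=(R,Y^{i-1},S^{i-1})$. We first show that
$$\Big|H(Y^n\mid R,S^n)-(1-\delta^k)\sum_iH(X_i\mid G_i)\Big|\le\zeta_n.\tag{14}$$

Expanding $H(Y^n,S^n\mid R)-H(S^n\mid R)$ gives
$$H(Y^n\mid R,S^n)=\sum_iH(Y_i\mid G_i,S_i)-\sum_iI(S_i;Y^{i-1}\mid R,S^{i-1}).$$
The last sum lies between $0$ and $\sum_iI(S_i;W\mid S^{i-1})=I(W;S^n)\le\kappa$.

The pair $(G_i,X_i)$ is a function of $(W,S^{i-1})$. Replace $S_i$ by an independent draw from the state law. By Pinsker's inequality, this changes the law of $(G_i,X_i,S_i)$ by a total variation distance $\tau_i\le\sqrt{\kappa_i}$. After the replacement, $H(Y_i\mid G_i,S_i)$ equals $(1-\delta^k)H(X_i\mid G_i)$.

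Couple the two laws optimally and condition on whether the samples differ. Given $S_i$, the output $Y_i$ takes at most $2^L$ values. So the two conditional entropies differ by at most
$$\tau_i+h(\tau_i)/L\le3\sqrt{\tau_i}\le3\kappa_i^{1/4}.$$
By concavity, these errors sum to at most $3\kappa^{1/4}n^{3/4}$. This proves (14).

Relabel the chosen users as $1,\dots,l$. Let $R_k$ consist of all packets cached or requested by users $1,\dots,k$, and put
$$\Phi_k=\sum_iH(X_i\mid R_k,Y_{[k]}^{i-1},S^{i-1}),\qquad\Phi_0\le n.$$
The collection $R_k$ is $(R_{k-1},Z_k)$ together with $F_k$ further packets, which user $k$ decodes. Fact 1 and (14) give
$$\begin{aligned}F_k-\kappa&\le H(Y_{[k]}^n\mid R_{k-1},Z_k,S^n)-H(Y_{[k]}^n\mid R_k,S^n)\\&\le(1-\delta^k)(\Phi_{k-1}-\Phi_k)+2\zeta_n.\end{aligned}$$
In the second step we dropped $Z_k$ and $Y_k^{i-1}$ from the conditioning in the first term. Summing over $k$,
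$$\Phi_l\le n-\sum_{k=1}^l\frac{F_k}{1-\delta^k}+\frac{3l\zeta_n}{1-\delta}.$$
Finally, $R_l=W_{I^c}$, so fact 1 gives $g(I)\le\kappa+H(X^n\mid R_l,S^n)\le\kappa+\Phi_l$. ∎

### B. Proof of Theorem 3

Choose the $K$ least-cached files and a uniform bijective demand $d$, as in Step 1. Let all users be testers, and let $\Omega$ contain every requested packet that its requester does not cache. Since $\epsilon=0$, Lemma 2 and Lemma 1 with $l=0$ give, for every $d$,
$$\mu(\Omega)\le g(\Omega)\le F\,\frac{K-t}{t+1}.$$
On the other hand, for a uniform packet $\omega$ of the chosen files,
$$\mathbb E\mu(\Omega)=F\,\mathbb E\frac{K-|P_\omega|}{|P_\omega|+1}\ge F\,\frac{K-t}{t+1}.$$
This holds because $(K-s)/(s+1)$ is decreasing and strictly convex, and $\mathbb E|P_\omega|\le t$.

Equality must hold throughout. Thus every packet of the chosen files has $|P_\omega|=t$, and $D(\Omega)=0$ for every $d$. By the memory constraint, all $N$ files now have the same total cache occupancy. The argument therefore applies to any $K$ files.

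Let $A_k=\{\omega\in\Omega:k\notin J_\omega\}$. Summing the first inequality of (3) over $k$ gives $\sum_kD(A_k)\le KD(\Omega)=0$.

Apply Lemma 3 with $U_k$ the union of the atoms on which $\varphi_k$ is positive. The right side of (4) is zero, so there are no such atoms. Since $\sum_k\varphi_k=0$, every $\varphi_k$ vanishes on every atom.

The atoms are the nonempty sets $\{\omega:J_\omega=J\}$ with $|J|=t+1$. Let $w(f,P)$ count the packets of file $f$ with cache set $P$. We have shown that $w(d_k,J\setminus\{k\})$ is the same for all $k\in J$. Varying $d$ gives
$$w(f,P)=w(f',P')\qquad\text{whenever }f\ne f',\ |P|=|P'|=t,\ |P\cup P'|=t+1.$$
Comparing two files through a third shows that $w(f,P)$ does not depend on $f$. Any two $t$-subsets are joined by a sequence of single exchanges, so it does not depend on $P$ either. Hence $w(f,P)=F/\binom Kt$. ∎
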